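# Newton and smoothing Newton methods for LCP and the selection of degenerate solutions

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C33

**Keywords:** Linear complementarity problems; Degenerate indices; Fischer–Burmeister function; Smoothing methods; Nonisolated solutions

## Abstract

We determine which solutions of a linear complementarity problem attract the full-step Newton method for its Fischer–Burmeister equation. The matrix is arbitrary, apart from the exclusion of decoupled homogeneous blocks. For almost every starting point, if the iterates converge, then their limit is a complementary basic solution and their order is two. Conversely, the basin of every basic solution has density one at that solution. In particular, a nonisolated limit is almost surely degenerate. For $P_0$ matrices this last conclusion also holds for the full-step smoothing Newton method, provided the smoothing parameters are prescribed, decrease with order greater than two, and carry generic factors. It fails for parameters of order two.

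## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x)=Mx+q$. The linear complementarity problem (LCP) asks for a point with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$
Put
$$\phi_\varepsilon(a,b)=\sqrt{a^2+b^2+2\varepsilon}-a-b,\qquad \Phi_\varepsilon(x)=\big(\phi_\varepsilon(x_i,F_i(x))\big)_{i=1}^n .$$
Here $\phi_0$ is the Fischer–Burmeister function [2], and $\phi_\varepsilon$ with $\varepsilon>0$ is Kanzow's smoothing of it [3]. Problem (1) is equivalent to $\Phi(x)=0$, where $\Phi=\Phi_0$. An index $i$ is degenerate at a solution $x^*$ if $x_i^*=F_i(x^*)=0$, and a solution with such an index is called degenerate.

Yu and Pu [1] combined a smoothing Newton method with an estimate of the degenerate indices. One of their test problems has a segment of solutions, of which only finitely many are degenerate. Yet six of the eight runs they report on it stop at a degenerate solution, and three of these six use no estimate at all. This suggests a question. *Does Newton's method itself prefer degenerate solutions, and does smoothing change the preference?*

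The usual local theory [1,4,5] assumes Robinson's regularity [6] or a related nonsingularity condition (see [7]). The solution is then isolated, so the question does not arise. Fast convergence to nonisolated solutions has been obtained by changing the method. Examples are the LP-Newton method [8], the subquadratic smoothing method of [9], and the extreme-point correction of [10] for polyhedral projection.

The closest work concerns attraction to singular solutions. Following Griewank [11], the papers [12–14] show that a solution satisfying a 2-regularity condition attracts Newton-type iterates from a starlike domain, typically at a linear rate. These are sufficient conditions, for smooth or piecewise smooth reformulations. They do not list all the solutions that attract.

In this paper we give such a list for $\Phi$. Throughout, full steps are taken and (1) has no decoupled homogeneous block (Assumption 2.3).

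* Let $M$ be arbitrary and $\varepsilon=0$. For almost every start, a convergent Newton sequence has a basic solution as its limit, and its order is two (Theorem 4.2). Every basic solution has a basin of density one (Theorem 5.1). Being basic requires one nonzero principal minor among those that Robinson's condition requires to be nonzero and of equal sign.
* Let $M$ be a $P_0$ matrix. If prescribed smoothing parameters, with generic factors, decrease with order greater than two, then almost no start leads to a nonisolated nondegenerate solution (Theorem 6.1). Order two is not enough (Proposition 6.2).

Global convergence is not claimed, and it can fail. The experiment in [1] involves a nonlinear map and a line search, so it motivates these results but is not covered by them.

The proofs attach a weight to each index. Each weight is updated by one of two scalar maps, and we compare the escape rates of the weights, a standard device in one-dimensional dynamics [15]. Repeated squaring of weights also explains why the FOCUSS algorithm [16] finds sparse solutions of linear systems. Here the choice between the two maps may change forever, and the relevant determinants have terms of both signs. The main step, Lemma 3.3, controls cancellation for all sequences of choices at once.

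Section 2 collects preliminary lemmas and Section 3 describes the iteration. Sections 4 and 5 treat its limits and its local convergence. Section 6 deals with smoothing, and Section 7 contains examples.

As for notation, $\mathcal I=\{1,\dots,n\}$ and $\bar T=\mathcal I\setminus T$. For $T\subseteq\mathcal I$ we write $\pi_T(w)=\prod_{i\in T}w_i$ and $c(T)=\sum_{i\in T}c_i$. The empty determinant is $1$. A null set is a set of Lebesgue measure zero.

## 2. Definitions and lemmas

For a solution $x^*$, let
$$\alpha=\{i\mid x_i^*>0\},\qquad \beta=\{i\mid x_i^*=F_i(x^*)=0\},\qquad \chi=\{i\mid F_i(x^*)>0\}.$$

**Definition 2.1.** A solution is *basic* if $\det M_{SS}\ne0$ for some $S$ with $\alpha\subseteq S\subseteq\alpha\cup\beta$.

Such an $S$ determines $x^*$, so there are finitely many basic solutions.

**Lemma 2.2.** *The solutions near a basic solution lie in an affine subspace of dimension $|\beta|$. In particular, a nonisolated basic solution is degenerate.*

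**Proof.** The functions $F_i$ ($i\in S$) and $x_i$ ($i\notin S$) have independent gradients. Among them are the $n-|\beta|$ functions $F_\alpha$, $x_\chi$, which vanish at all nearby solutions. □

The next assumption is in force for all the results below.

**Assumption 2.3.** For every $i$ there is a chain $i=i_0,\dots,i_m$, $m\ge0$, with $M_{i_0i_1}\cdots M_{i_{m-1}i_m}q_{i_m}\neq0$.

It holds if $q$ has no zero entry, or if $M$ is irreducible and $q\ne0$. If it fails, the indices without a chain form a set $Z$ with $F_Z(x)=M_{ZZ}x_Z$. The first Newton step for $\Phi$ then gives $x_Z=F_Z(x)=0$, where $\phi_0$ has no derivative.

For $W=\operatorname{diag}(w)$ and a solution $x^*$, define
$$\Delta(w)=\det(M+W)=\sum_T\det(M_{\bar T\bar T})\,\pi_T(w),\qquad \xi(w)=-(M+W)^{-1}q,$$
$$N_i=\Delta\,\xi_i,\qquad E_i=N_i-x_i^*\Delta .$$
By Cramer's rule, $N_i$ and $E_i$ are multi-affine polynomials, and $N_i$ does not involve $w_i$. We say that $T$ *occurs* in a polynomial if $\pi_T$ has a nonzero coefficient in it. We call $T$ *admissible* for $x^*$ if $\chi\subseteq T\subseteq\chi\cup\beta$. Thus $x^*$ is basic exactly when an admissible set occurs in $\Delta$.

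If $M$ is a $P_0$ matrix, that is, if all its principal minors are nonnegative, then
$$\Delta(w)\ge\pi_{\mathcal I}(w)\qquad(w>0).\tag{2}$$

**Lemma 2.4.** *(i) No $N_i$ is identically zero. (ii) No admissible set occurs in any $E_i$.*

**Proof.** (i) For large $w$ we have $\xi=-\sum_{l\ge0}(-W^{-1}M)^lW^{-1}q$. Take a shortest chain from $i$. The shortest chain from $i_l$ then has length $m-l$, so no other ordering of these indices is a chain from $i$. Hence the coefficient of $1/(w_{i_0}\cdots w_{i_m})$ in $\xi_i$ is nonzero.

(ii) From $(M+W)(\xi-x^*)=-Wx^*-F(x^*)$ we get
$$E_i=-\sum_{j\in\alpha}\operatorname{adj}(M+W)_{ij}\,w_jx_j^*-\sum_{j\in\chi}\operatorname{adj}(M+W)_{ij}\,F_j(x^*).$$
The entry $\operatorname{adj}(M+W)_{ij}$ does not involve $w_j$. So every monomial contains some $w_j$ with $j\in\alpha$, or omits some $w_j$ with $j\in\chi$. □

We shall need the two functions
$$f_\pm(t)=\tfrac12\big(1+t\mp\sqrt{1+t^2}\big)^2,$$
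and $g(\ell)=\log f_+(e^\ell)$.

**Lemma 2.5.** *For $t>0$ we have $f_-(t)=1/f_+(1/t)$, and*
$$\tfrac18\min\{t,1\}^2\le f_+(t)<\tfrac12\min\{t,1\}^2,\tag{3}$$
$$f_\pm'(t)\ge\tfrac1{16}e^{-2|\log t|},\qquad 2-2t\le g'(\log t)\le2.\tag{4}$$

**Proof.** Let $R=\sqrt{1+t^2}$. Since $(1+t-R)(1+t+R)=2t$, we have $f_+(t)=2t^2/(1+t+R)^2$. This gives the first identity. It also gives (3), because $2\max\{t,1\}<1+t+R\le4\max\{t,1\}$. Finally, $f_-'(t)\ge2$ and
$$f_+'(t)=\frac{2t}{(1+t+R)R(R+t)}\ge\frac t{2(1+t)^3},\qquad g'(\log t)=2-\frac{2t(R+t)}{R(1+t+R)}.\qquad\square$$

An *orbit* is a sequence of positive vectors $w^k$ with $w_i^{k+1}=f_{\sigma_i^k}(w_i^k)$. The signs $\sigma_i^k\in\{+,-\}$ are arbitrary.

**Lemma 2.6.** *Along any orbit, $|\log w_i^k|\le2^k(|\log w_i^0|+\log8)$, and $c_i=\lim_k2^{-k}\log w_i^k$ exists. If $\sigma_i^k$ changes infinitely often, then $c_i=0$. Otherwise $c_i\neq0$, and for a fixed sign sequence $c_i$ is strictly increasing in $w_i^0$.*

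**Proof.** Drop the index $i$. By (3), $h_k=2^{-k}(|\log w^k|+\log8)$ is nonincreasing. If $\sigma^k\ne\sigma^{k-1}$, then $w^{k+1}\in[1/8,8]$. So infinitely many changes force $h_k\to0$.

If the sign is eventually $+$, then eventually $w^k<1/2$ and $w^{k+1}\le(w^k)^2$. Hence $2^{-k}\log w^k$ eventually decreases to a finite negative limit. Let $\tilde w^0>w^0$ and use the same signs. Then $\tilde w^k>w^k$, and (4) gives, for large $k$,
$$\log\tilde w^{k+1}-\log w^{k+1}\ge2(1-\tilde w^k)(\log\tilde w^k-\log w^k).$$
Since $\sum_k\tilde w^k<\infty$, it follows that $\tilde c>c$. If the sign is eventually $-$, apply this argument to $1/w^k$. □

## 3. Description of algorithm

**Algorithm 3.1.**

Step 0. Choose $x^0\in\mathbb R^n$ and parameters $\varepsilon_0,\varepsilon_1,\ldots\ge0$. Set $k=0$.

Step 1. Solve $\Phi_{\varepsilon_k}'(x^k)d^k=-\Phi_{\varepsilon_k}(x^k)$.

Step 2. Set $x^{k+1}=x^k+d^k$, increase $k$ by one, and go to Step 1.

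**Remark.** (1) If all $\varepsilon_k=0$, we call $\{x^k\}$ the *Newton sequence*. For $\varepsilon_k>0$ the algorithm is the full-step form of Algorithm GSN in [1], with prescribed parameters.

(2) If $\varepsilon_k\to0$ and $x^k\to x^*$, then $x^*$ solves (1). Indeed, the Jacobians are bounded and $d^k\to0$.

Write $x^+=\mathcal N_\varepsilon(x)$ for one step, and let $r_i=\sqrt{x_i^2+F_i(x)^2+2\varepsilon}$. Multiplying the $i$th equation of Step 1 by $r_i$ gives
$$(r_i-x_i)\,x_i^++(r_i-F_i(x))\,F_i(x^+)=2\varepsilon.\tag{5}$$

For the rest of this section, and in Sections 4 and 5, we take $\varepsilon=0$. The open set $\Omega=\{x\mid x_iF_i(x)\ne0\text{ for all }i\}$ has a null complement, since no $F_i$ vanishes identically. On $\Omega$ we define
$$w_i(x)=\frac{r_i-x_i}{r_i-F_i(x)}>0,\qquad \kappa_i(x)=-\frac{F_i(x)}{x_i}.$$
Dividing the numerator and denominator by $|x_i|$ shows that
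$$w_i(x)=f_{\operatorname{sgn}x_i}(\kappa_i(x)).\tag{6}$$

**Lemma 3.1.** *Let $x\in\Omega$ and $w=w(x)$, and suppose that $\Delta N_1\cdots N_n$ does not vanish at $w$. Then $\Phi'(x)$ is nonsingular, $x^+=\xi(w)\in\Omega$, and*
$$w_i(x^+)=f_{\operatorname{sgn}x_i^+}(w_i).$$

**Proof.** The Jacobian is $M+W$ multiplied on the left by a negative diagonal matrix. Equation (5) reads $F(x^+)=-Wx^+$. Hence $x^+=\xi(w)\in\Omega$ and $\kappa(x^+)=w$. Now apply (6). □

Thus the weights of a Newton sequence form an orbit. The data $M$ and $q$ affect its updates only through the signs.

**Lemma 3.2.** *Preimages of null sets under $\kappa$ and under $w$ are null. Moreover, $\det\mathcal N_0'(x)\ne0$ for almost every $x$.*

**Proof.** By the inverse function theorem, a $C^1$ map whose Jacobian is nonsingular almost everywhere pulls null sets back to null sets.

We have $\kappa(\xi(w))=w$ wherever $w>0$ and $\Delta N_1\cdots N_n\ne0$. By Lemma 2.4(i), this covers almost all $w>0$. At these points $\xi'$ is nonsingular, and so the rational function $\det\kappa'$ is not identically zero. Since $f_\pm'(t)\ne0$ for $t\ne0$, (6) shows that $\det w'\ne0$ almost everywhere. Finally, $\mathcal N_0=\xi\circ w$. □

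The next lemma is the main estimate. Its constant does not depend on the signs.

**Lemma 3.3.** *Let $P\not\equiv0$ be a multi-affine polynomial in $m$ variables. For almost every $w^0\in(0,\infty)^m$ there is $C>0$ such that every orbit from $w^0$ satisfies*
$$|P(w^k)|\ge\exp\Big(-C\Big(k+1+\sum_{j=0}^kL_j\Big)\Big)\quad(k\ge0),\qquad L_j=\sum_{i=1}^m|\log w_i^j|.$$

**Proof.** Put $H(w)=|P(w)|^{-1/2}\prod_i(1+w_i)^{-2}$. We first show that $I=\int H<\infty$, the integral being over the positive orthant. Write $P=A+w_mB$. At points where $B\ne0$,
$$\int_0^\infty|A+tB|^{-1/2}(1+t)^{-2}\,dt\le5|B|^{-1/2}.$$
The claim follows by induction on $m$, applied to $B$, or to $A$ if $B\equiv0$.

There are $2^{mk}$ choices $\sigma$ of signs for the first $k$ steps. Each gives an injective smooth map $T_\sigma:w^0\mapsto w^k$. Let $J_\sigma$ be its Jacobian determinant. A change of variables gives $\int(H\circ T_\sigma)J_\sigma\le I$. Hence the function
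$$\sum_{k\ge0}2^{-(m+1)k}\sum_\sigma(H\circ T_\sigma)J_\sigma$$
has integral at most $2I$, and it is finite almost everywhere. If its value at $w^0$ is $C_0<\infty$, then for all $k$ and $\sigma$,
$$|P(w^k)|^{1/2}\ge C_0^{-1}\,2^{-(m+1)k}J_\sigma(w^0)\prod_i(1+w_i^k)^{-2}.$$
By (4), $J_\sigma(w^0)\ge16^{-mk}\exp(-2\sum_{j<k}L_j)$. The last product is at least $4^{-m}e^{-2L_k}$. This proves the lemma. □

Let $\mathcal P$ be the finite family consisting of $\Delta$, the $N_i$, and the nonzero polynomials $E_i$ of all basic solutions.

**Definition 3.4.** A sequence of positive vectors $w^k\in\mathbb R^n$ is *separated* if the following two conditions hold.

(a) The limit $c=\lim2^{-k}\log w^k$ exists. With $\Lambda=\{i\mid c_i\ne0\}$, the sums $c(U)$, $U\subseteq\Lambda$, are pairwise distinct.

(b) For each $P\in\mathcal P$,
$$\lim_k2^{-k}\log|P(w^k)|=v(P):=\max\{c(T)\mid T\text{ occurs in }P\}.$$

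By (a), all the maximizing sets $T$ in (b) have the same intersection with $\Lambda$. We denote it by $U(P)$, so that $v(P)=c(U(P))$.

**Proposition 3.5.** *For almost every $x^0$, the Newton sequence is well defined and stays in $\Omega$. Its weights $w^k=w(x^k)$ form a separated orbit, and $x^{k+1}=\xi(w^k)$.*

**Proof.** By Lemmas 3.1 and 3.2, it suffices to show the following: for almost every $w^0$, every orbit is separated and avoids the zeros of each $P\in\mathcal P$. Lemma 3.3 gives the avoidance.

Suppose (a) fails. Then there is a nontrivial relation $\sum_{i\in\Lambda}\eta_ic_i=0$ with $\eta_i\in\{0,\pm1\}$. The sign sequences of the indices in $\Lambda$ are eventually constant, so there are countably many choices of these sequences and of $\eta$. Fix one choice, and fix $i$ with $\eta_i\ne0$. By Lemma 2.6, the relation defines a Borel set that meets each line parallel to the $i$th axis at most once. This set is null.

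For (b), write
$$P(w)=\sum_{U\subseteq\Lambda}\pi_U(w)\,P_{\Lambda,U}(w_{\bar\Lambda}).$$
Discard the null sets given by Lemma 3.3 for the finitely many nonzero polynomials $P_{\Lambda,U}$, over all possible $P$, $\Lambda$ and $U$. For $i\notin\Lambda$ we have $\sum_{j\le k}|\log w_i^j|=o(2^k)$. Hence each nonzero $P_{\Lambda,U}$ satisfies $\log|P_{\Lambda,U}(w^k_{\bar\Lambda})|=o(2^k)$. By (a), a single term of the sum dominates, which gives (b). □

## 4. Limits of the Newton sequence

We begin with a lemma that will also be used for smoothing.

**Lemma 4.1.** *Let $\{w^k\}$ be separated, and let $\xi(w^k)$ converge to a solution $x^*$ with $\alpha\cup\chi\subseteq\Lambda$. Then $x^*$ is basic, and $2^{-k}\log\|\xi(w^k)-x^*\|$ has a finite negative limit.*

**Proof.** Let $i\in\alpha$. The ratio $N_i/\Delta$ at $w^k$ has a nonzero limit, so $v(N_i)=v(\Delta)$. Hence $U(\Delta)=U(N_i)$, and this set does not contain $i$.

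Let $i\in\chi$. Then $F_i(\xi)=-w_iN_i/\Delta$ has a nonzero limit, so $v(\Delta)=c_i+v(N_i)$. Hence $U(\Delta)=U(N_i)\cup\{i\}$.

It follows that $U(\Delta)\cap(\alpha\cup\chi)=\chi$. A maximizing set of $\Delta$ is therefore admissible, and $x^*$ is basic.

Next, $\xi_i-x_i^*=E_i/\Delta$. Suppose $E_i\not\equiv0$. Convergence gives $v(E_i)\le v(\Delta)$. Equality would make a maximizing set of $E_i$ admissible, contrary to Lemma 2.4(ii). Finally, some $E_i$ is nonzero, since $\xi\equiv x^*$ would imply $x^*=q=0$. So the limit equals $\max_iv(E_i)-v(\Delta)<0$, the maximum being over the nonzero $E_i$. □

**Theorem 4.2.** *Let $M$ be any matrix, and let Assumption 2.3 hold. For almost every $x^0$, the Newton sequence is well defined. If it converges to $x^*$, then:*

*(i) $x^*$ is a basic solution. In particular, $|\beta|$ is at least the dimension of the solution set at $x^*$.*

*(ii) For some $\gamma>0$, $\|x^k-x^*\|=\exp(-(\gamma+o(1))2^k)$. Hence*
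$$\lim_{k\to\infty}\frac{\log\|x^{k+1}-x^*\|}{\log\|x^k-x^*\|}=2 .$$

**Proof.** Take $x^0$ as in Proposition 3.5. The limit $x^*$ is a solution. For $i\in\alpha$, eventually $x_i^k>0$. For $i\in\chi$, eventually $x_i^{k+1}=-F_i(x^{k+1})/w_i^k<0$. Lemma 2.6 therefore gives $\alpha\cup\chi\subseteq\Lambda$. Now apply Lemmas 4.1 and 2.2. □

The degenerate indices can now be identified. The test of [1], which follows [17], compares each pair $(x_i,F_i(x))$ with a power of the residual. We use the step length instead. Superlinear convergence was used for the same purpose in [18], for the proximal point algorithm on monotone problems.

**Corollary 4.3.** *Fix $\nu\in(0,1)$. For almost every $x^0$ whose Newton sequence converges,*
$$\{i\mid\|(x_i^k,F_i(x^k))\|\le\|d^k\|^\nu\}=\beta\qquad\text{for all large }k.$$

**Proof.** By Theorem 4.2(ii), $\|d^k\|/\|x^k-x^*\|\to1$. For $i\in\beta$, the pair is $O(\|x^k-x^*\|)$. For $i\notin\beta$, it has a nonzero limit. □

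The residual test can fail in this setting; see Example 7.1.

## 5. Local convergence

We now prove the converse of Theorem 4.2(i). The solution need not be isolated, and $\Phi'$ may be singular at points arbitrarily close to it.

**Theorem 5.1.** *Let $M$ be any matrix, let Assumption 2.3 hold, and let $x^*$ be a basic solution. Then the proportion of points of the ball $\|x^0-x^*\|\le\rho$ whose Newton sequence converges to $x^*$ tends to $1$ as $\rho\downarrow0$.*

**Proof.** Let $\Delta_0(w_\beta)$ be the sum of the admissible terms of $\Delta$, divided by $\pi_\chi$. It is a nonzero polynomial because $x^*$ is basic. We consider starting points $x^0=x^*+\rho z$.

*The degenerate weights.* Suppose $\beta\ne\emptyset$. The vector $w_\beta(x^0)$ does not depend on $\rho$. It is the weight vector of the point $z_\beta$ for the problem with data $(M_{\beta\beta},M_{\beta\bar\beta}z_{\bar\beta})$.

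We check that this problem satisfies Assumption 2.3 for almost every $z_{\bar\beta}$. A chain from $i\in\beta$ either leaves $\beta$, or ends at some $j\in\beta$ with $0\ne q_j=-M_{j\alpha}x_\alpha^*$. In both cases it reaches, within $\beta$, a nonzero row of $M_{\beta\bar\beta}$.

By Lemma 3.2 and Fubini's theorem, the conclusion of Lemma 3.3 holds for $\Delta_0$ at $w_\beta(x^0)$ for almost every $z$. Fix such a $z$. Using Lemma 2.6, we find $K=K(z)$ such that all orbits from $w_\beta(x^0)$ satisfy
$$\sum_{i\in\beta}|\log w_i^k|\le K2^k,\qquad|\Delta_0(w^k_\beta)|\ge e^{-K2^k}\qquad(k\ge0).\tag{7}$$
If $\beta=\emptyset$, then $\Delta_0$ is a nonzero constant and (7) is trivial.

*The other weights.* Let $x^0$ be as in Proposition 3.5. Let $\eta_k$ be the largest of the numbers $w_i^k$ ($i\in\alpha$) and $1/w_i^k$ ($i\in\chi$). Then $\eta_0\to0$ as $\rho\downarrow0$.

If $\eta_k\le1$, then every nonadmissible $T$ satisfies $\pi_T(w^k)/\pi_\chi(w^k)\le\eta_ke^{K2^k}$. By Lemma 2.4(ii), at $w^k$ we therefore have
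$$|\Delta/\pi_\chi-\Delta_0|\le C\eta_ke^{K2^k},\qquad|E_i/\pi_\chi|\le C\eta_ke^{K2^k},\tag{8}$$
where $C\ge1$ depends only on $M$, $q$ and $x^*$.

Put $\vartheta=\eta_0e^{2K}$. Take $\rho$ so small that $2C\vartheta<1$, and that $\|x-x^*\|_\infty\le2C\vartheta$ implies $x_\alpha>0$ and $F_\chi(x)>0$. Suppose that $\eta_k\le\eta_0^{2^k}$. Then (7) and (8) give
$$\|x^{k+1}-x^*\|_\infty\le2C\vartheta^{2^k}.$$
Hence $x_\alpha^{k+1}>0$ and $F_\chi(x^{k+1})>0$, and the latter gives $x_\chi^{k+1}<0$. Lemma 3.1 and (3) now yield $\eta_{k+1}\le\eta_k^2$. By induction, $x^k\to x^*$.

Thus, for almost every $z$ and all sufficiently small $\rho$, the point $x^*+\rho z$ lies in the basin of $x^*$ or in the null set excluded in Proposition 3.5. Dominated convergence over $\|z\|\le1$ completes the proof. □

Together, Theorems 4.2 and 5.1 show that a solution attracts a set of positive measure if and only if it is basic. All the other solutions together attract only a null set.

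## 6. The effect of smoothing

Let $M$ be a $P_0$ matrix and let $\varepsilon_k>0$. By (2) and (5), Algorithm 3.1 is defined for every $x^0$, and $\mathcal N_\varepsilon$ is analytic on $\mathbb R^n$. The weights no longer form an orbit, but they can be compared with one.

**Theorem 6.1.** *Let $M$ be a $P_0$ matrix, and let Assumption 2.3 hold. Let the positive numbers $\bar\varepsilon_k\to0$ satisfy*
$$\liminf_{k\to\infty}\frac{\log\bar\varepsilon_{k+1}}{\log\bar\varepsilon_k}>2.\tag{9}$$
*Put $\varepsilon_k=\omega_k\bar\varepsilon_k$, where the $\omega_k$ are independent and uniform on $[1,2]$. For almost every $\omega$, the following holds for almost every $x^0$: if Algorithm 3.1 converges, then its limit is an isolated solution or a degenerate solution.*

**Proof.** Condition (9) gives
$$\varepsilon_{k+1}=o(\varepsilon_k^2),\qquad2^{-k}\log\varepsilon_k\to-\infty.\tag{10}$$

*Step 1: the choice of $\omega$.* By Lemma 3.2, there is $x\in\Omega$ with $\det\mathcal N_0'(x)\neq0$. The analytic function $\varepsilon\mapsto\det\mathcal N_\varepsilon'(x)$ thus has at most countably many zeros. So, for almost every $\omega$, each $\mathcal N_{\varepsilon_k}$ has a Jacobian that is nonsingular almost everywhere. It therefore pulls null sets back to null sets.

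Consider the inequality
$$|p^2-2\varepsilon_k|\ge\mu\,(p^2+2\varepsilon_k).\tag{11}$$
Call $k$ *clear* if (11) holds whenever $p$ is one of the $2n$ numbers $x_i^k$, $F_i(x^k)$. These numbers are determined by $x^0$ and $\omega_0,\dots,\omega_{k-1}$. Each of them excludes an interval of values of $\omega_k$ of length $O(\mu)$.

Fix $\mu=\mu(n)\le1/2$ so that $k$ is clear with conditional probability at least $1/2$. Then, for each $x^0$, almost surely infinitely many $k$ are clear. By Fubini's theorem, for almost every $\omega$ this holds for almost every $x^0$.

Fix an $\omega$ with both properties. Call a sequence *bad* if it has infinitely many clear $k$ and converges to a nonisolated nondegenerate solution. We must show that the starting points of bad sequences form a null set.

*Step 2: smoothing becomes negligible.* Take a bad sequence. Let $(s_i,p_i)=(x_i,F_i(x))$ for $i\in\alpha$, and $(s_i,p_i)=(F_i(x),x_i)$ for $i\in\chi$. Put $u_i=-p_i/s_i$. Then $s^k$ has a positive limit and $u^k\to0$. With the index $i$ dropped, (5) becomes
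$$u^{k+1}=\frac{R-1-2\varepsilon_k/(s^ks^{k+1})}{R+u^k},\qquad R=\sqrt{1+(u^k)^2+2\varepsilon_k/(s^k)^2}.\tag{12}$$
Therefore
$$2(s^k)^2u^{k+1}=(p^k)^2-2\varepsilon_k+o\big((p^k)^2+\varepsilon_k\big).\tag{13}$$

Suppose that $k$ is large and $p^k$ satisfies (11). By (13), $|p^{k+1}|$ is at least a fixed positive multiple of $\varepsilon_k$. By (10), $\varepsilon_{k+1}\le(p^{k+1})^2/8$. This implies that $p^{k+1}$ satisfies (11) at step $k+1$.

Starting from a large clear $k$, we conclude that $\varepsilon_k\le(p_i^k)^2/8$ for all $i$ and all large $k$. Then (13) gives
$$(u_i^k)^2/4\le u_i^{k+1}\le(u_i^k)^2 .$$
So $\ell^k=\log u^k$ is defined for large $k$, and $b=\lim2^{-k}\ell^k$ exists and has negative entries.

*Step 3: $b$ lies on one of finitely many hyperplanes.* We have $x^k=\xi(\kappa(x^k))$. Here $\kappa_i=u_i$ for $i\in\alpha$, and $\kappa_i=1/u_i$ for $i\in\chi$.

Suppose that $b$ satisfies no nontrivial relation with coefficients $0,\pm1$. Then every nonzero multi-affine polynomial has a single dominant monomial along $\kappa(x^k)$. This sequence is thus separated, with $\Lambda=\mathcal I$. By Lemma 4.1 the limit is basic, contrary to Lemma 2.2. So $b$ satisfies such a relation.

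*Step 4: $b$ determines the sequence.* For some integer $K$ and all large $k_0$, a bad sequence satisfies
$$1/K\le s_i^k\le K,\qquad e^{-K2^k}\le u_i^k\le2^{-k}\qquad(k\ge k_0).\tag{14}$$
Fix $\alpha$, $K$ and a $k_0$ that is large in terms of $K$. Compare two bad sequences satisfying (14), and put $\delta_k=\|\ell^k-\tilde\ell^k\|_\infty$. Below, $C$ denotes constants depending only on $M$, $q$ and $K$.

The vector $s^k$ is a function of $\ell^k$ through $\xi$. By (2), this function has Lipschitz constant at most $e^{C2^k}$ on the cube $\|\ell\|_\infty\le K2^k$.

The right side of (12) is smooth in its four arguments and equals $f_+(u^k)$ at $\varepsilon_k=0$. So it can be written as $f_+(u^k)+\varepsilon_kh(u^k,\varepsilon_k,s^k,s^{k+1})$ with $h$ smooth. Thus
$$\ell_i^{k+1}=g(\ell_i^k)+\log\big(1+\varepsilon_kh/f_+(u_i^k)\big).$$
By (3) and (10), on the range (14) the last term is Lipschitz in $(\ell_i^k,s_i^k,s_i^{k+1})$ with constant $\varepsilon_ke^{C2^k}$. Combining these bounds with (4), we obtain
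$$\delta_{k+1}\ge(2-2^{1-k})\,\delta_k-\varepsilon_ke^{C2^k}(\delta_k+\delta_{k+1}).$$
By (10), $\varepsilon_ke^{C2^k}\le2^{-k}$ for $k\ge k_0$. Hence $\delta_{k+1}\ge2(1-3\cdot2^{-k})\delta_k$. For $k_0\ge4$ it follows that
$$\|b-\tilde b\|_\infty\ge2^{-k_0-1}\delta_{k_0}.$$

So $\ell^{k_0}$ is a Lipschitz function of $b$, and by Step 3 it ranges over a null set. By Lemma 3.2, so does $x^{k_0}$. By Step 1, so does $x^0$. A countable union over $\alpha$, $K$ and $k_0$ finishes the proof. □

The bound $2$ in (9) is sharp, even for a monotone problem. Consider
$$F(x)=(x_2,\;1-x_1)^T.\tag{15}$$
Its solution set is $[0,1]\times\{0\}$, and only the endpoints are degenerate.

**Proposition 6.2.** *For problem (15), let $\varepsilon_k\to0$, with all $\varepsilon_k$ positive and sufficiently small.*

*(i) If $\varepsilon_{k+1}\ge5\varepsilon_k^2$ for all $k$, the nondegenerate solution $(1/2,0)$ attracts a nonempty open set.*

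*(ii) If $\varepsilon_{k+1}\le\varepsilon_k^2$ for all $k$, the degenerate solution $(0,0)$ attracts a nonempty open set.*

**Proof.** Put $s_1=x_1$ and $s_2=1-x_1$. Let $a_i=(r_i-s_i)/(r_i-x_2)$ and $b_i=2\varepsilon/(r_i-x_2)$. Then (5) gives
$$x_1^+=\frac{a_2+b_1-b_2}{a_1+a_2},\qquad x_2^+=b_1-a_1x_1^+.$$

(i) Write $x_1=1/2+z$, $\tau=\sqrt\varepsilon$ and $x_2=y\tau$, with $|y|\le1$. The quantities $a_i/\varepsilon$ and $b_i/\varepsilon$ are smooth in $(z,y,\tau)$ for small $z$ and $\tau$. At $\tau=0$ they equal $(1+y^2/2)/s_i^2$ and $2/s_i$. By symmetry, $z^+=0$ whenever $z=0$. At $z=\tau=0$ we find
$$\frac{\partial z^+}{\partial z}=\frac{2y^2}{2+y^2}\in\Big[0,\frac23\Big],\qquad\frac{x_2^+}\varepsilon=2-y^2 .$$
So for small $z$ and $\tau$ we have $|z^+|\le\frac34|z|$ and $|x_2^+|\le\sqrt5\,\varepsilon$. The condition $|x_2^k|\le\sqrt{\varepsilon_k}$ is therefore preserved, and (i) follows.

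(ii) Let $\mu$ be small, and suppose that
$$0<x_1<\mu,\qquad0<-x_2<\mu x_1,\qquad\varepsilon<\mu|x_2|^3 .$$
Then $a_i=(1+O(\mu))\,x_2^2/(2s_i^2)$ and $b_i=O(\mu x_2^2)$. Hence $x_1^+=(1+O(\mu))x_1^2$ and $x_2^+=-(1+O(\mu))x_2^2/2$. The three conditions are preserved, and $x^k\to0$. They define a nonempty open set of starting points if $\varepsilon_0<\mu^7$. □

Part (i) applies to $\bar\varepsilon_{k+1}=20\bar\varepsilon_k^2$, with $\bar\varepsilon_0$ small, for every choice of the factors $\omega_k$. For this schedule the limit in (9) equals $2$.

## 7. Examples

The following examples are computed exactly, with $\varepsilon_k=0$.

**Example 7.1 (a segment of solutions).** For (15) we have $\xi(w)=(1,-w_1)^T/(1+w_1w_2)$. So both $w_1$ and $1/w_2$ are always updated by $f_+$. Start with $0<x_1^0<1$ and $x_2^0<0$, and put $\gamma_1=-c_1$ and $\gamma_2=c_2$.

By (6) and Lemma 2.6, $\gamma_1<\gamma_2$ exactly when $x_1^0<1/2$. The limit is then $(0,0)$. By symmetry, the limit is $(1,0)$ when $x_1^0>1/2$. This holds however close $x^0$ is to the segment.

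For $x_1^0<1/2$ we have
$$x_1^{k+1}=e^{-(\gamma_2-\gamma_1+o(1))2^k},\qquad\|\Phi(x^{k+1})\|=e^{-(\gamma_2+o(1))2^k}.$$
By (3), the limits defining $\gamma_1$ and $\gamma_2$ are locally uniform in $x^0$. Hence $\gamma_1/\gamma_2\to1$ as $x_1^0\uparrow1/2$ with $x_2^0$ fixed. So for each $\nu>0$ there is an open set of starts on which the test $\|(x_i,F_i(x))\|\le\|\Phi(x)\|^\nu$ misses the degenerate index for all large $k$.

**Example 7.2 (a unique solution that does not attract).** Let
$$F(x)=(x_4,\;x_1-1-x_2-x_3,\;1-x_1-x_2-x_3,\;1)^T.$$
The only solution is $(1,0,0,0)$, with $\alpha=\{1\}$ and $\beta=\{2,3\}$. Every $M_{SS}$ in Definition 2.1 has a zero row. By Theorem 4.2, almost no Newton sequence converges.

**Example 7.3 (convergence must be assumed).** Let $F(x)=(x_2+1,x_3+1,x_1+1)^T$. Cyclic matrices of this kind were used in [19] against the Newton-min method. The matrix is $P_0$, the only solution is $0$, and
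$$\xi_1(w)=\frac{w_3(1-w_2)-1}{1+w_1w_2w_3},$$
with cyclic formulas for $\xi_2$ and $\xi_3$. If $w_1,w_3>2$ and $w_2<1/2$, then $\xi(w)$ has signs $(+,-,-)$. The next weights satisfy the same inequalities, shifted cyclically. Convergence to $0$ would force all the weights to infinity. So no start with $-1<x_1<0$, $x_2>0$ and $x_3<-1$ converges.

**Example 7.4 ($F$ must be affine).** Let $F(x)=(x_1x_2,1)^T$. For $x_1>0$ we have $\Phi(x)=\phi_0(1,x_2)\,(x_1,1)^T$. For $x_2\ne0$ the Newton step is $x^+=(x_1,-f_+(-x_2))^T$. All these starts converge to nonisolated nondegenerate solutions.

## 8. Conclusion

For an LCP with no decoupled homogeneous block, the solutions that attract the full-step Fischer–Burmeister Newton method are exactly the basic ones. For almost every start, convergence is of order two whenever it occurs, and the step length identifies the degenerate indices. No regularity, monotonicity or local uniqueness is needed.

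For $P_0$ matrices, nonisolated nondegenerate solutions are still avoided almost surely under smoothing with generic prescribed parameters of order greater than two. At order two they can attract open sets.

We have not treated line searches, or smoothing parameters computed from the residual. We also do not know whether the random factors in Theorem 6.1 can be removed, or whether the degenerate limits in that theorem must be basic.

## References

[1] H. Yu, D. Pu, Smoothing Newton method for NCP with the identification of degenerate indices, J. Comput. Appl. Math. 234 (2010) 3424–3435.

[2] A. Fischer, A special Newton-type optimization method, Optimization 24 (1992) 269–284.

[3] C. Kanzow, Some noninterior continuation methods for linear complementarity problems, SIAM J. Matrix Anal. Appl. 17 (1996) 851–868.

[4] T. De Luca, F. Facchinei, C. Kanzow, A semismooth equation approach to the solution of nonlinear complementarity problems, Math. Program. 75 (1996) 407–439.

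[5] C. Kanzow, H. Pieper, Jacobian smoothing methods for nonlinear complementarity problems, SIAM J. Optim. 9 (1999) 342–373.

[6] S.M. Robinson, Strongly regular generalized equations, Math. Oper. Res. 5 (1980) 43–62.

[7] A.F. Izmailov, A.S. Kurennoy, On regularity conditions for complementarity problems, Comput. Optim. Appl. 57 (2014) 667–684.

[8] F. Facchinei, A. Fischer, M. Herrich, An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions, Math. Program. 146 (2014) 1–36.

[9] Z.-H. Huang, L. Qi, D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, Math. Program. 99 (2004) 423–441.

[10] C. Ding, F. Feng, X. Li, Semismooth Newton methods for degenerate polyhedral projection, arXiv:2607.12551, 2026.

[11] A. Griewank, Starlike domains of convergence for Newton's method at singularities, Numer. Math. 35 (1980) 95–111.

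[12] C. Oberlin, S.J. Wright, An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems, Math. Program. 117 (2009) 355–386.

[13] A. Fischer, A.F. Izmailov, M.V. Solodov, Local attractors of Newton-type methods for constrained equations and complementarity problems with nonisolated solutions, J. Optim. Theory Appl. 180 (2019) 140–169.

[14] A. Fischer, A.F. Izmailov, M. Jelitte, Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives, Optimization Online, 2023.

[15] J. Milnor, Dynamics in One Complex Variable, third ed., Princeton University Press, 2006.

[16] I.F. Gorodnitsky, B.D. Rao, Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm, IEEE Trans. Signal Process. 45 (1997) 600–616.

[17] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998) 14–32.

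[18] N. Yamashita, H. Dan, M. Fukushima, On the identification of degenerate indices in the nonlinear complementarity problem with the proximal point algorithm, Math. Program. 99 (2004) 377–397.

[19] I. Ben Gharbia, J.Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, Math. Program. 134 (2012) 349–364.
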